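# Temporal Logics over Trees with Lexicographic Order and Length Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study temporal logics whose variables range over the full $k$-ary tree ($2\le k<\infty$) or the infinitely branching tree $\mathbb Q^*$. Constraints may use constants, the prefix order, the lexicographic order, and comparisons between lengths of greatest common prefixes. Kartzow and Weidner proved that LTL is PSPACE-complete without the length comparisons, and Demri and Deters proved it without the lexicographic order. We show that, with all these constraints together, satisfiability and existential model checking are PSPACE-complete for LTL and 2EXPTIME-complete for CTL\*. Satisfiability for CTL is coNEXPTIME-complete for every finite $k\geq 2$, and EXPTIME-complete over $\mathbb Q^*$. The step from linear to branching time uses Milliken's Ramsey theorem for trees.

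## 1 Introduction

A temporal logic with local constraints compares the values that variables take at nearby moments of a computation. When the values are strings, such as stack contents or hierarchical addresses, they are nodes of a tree. Three comparisons are then natural: whether one node is an ancestor of another, whether it lies to the left of it, and whether one pair of nodes branches earlier than another pair.

Kartzow and Weidner [11] treat the first two comparisons. They show that satisfiability and model checking for LTL are PSPACE-complete over the full tree of any branching degree. Demri and Deters [3] treat the first and the third by a reduction to constraints over the integers. Kartzow and Weidner ask whether the two results can be unified. They also ask whether an automata-based approach gives complexity bounds for CTL\*.

We answer both questions for the logic with all three comparisons. Its satisfiability problem is complete for the following classes (Theorem 3).

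| | $2\le k<\infty$ | $k=\infty$ |
|---|---|---|
| LTL | PSPACE | PSPACE |
| CTL | coNEXPTIME | EXPTIME |
| CTL\* | 2EXPTIME | 2EXPTIME |

The difficult case is finite $k$, where, to our knowledge, decidability was open even for LTL. An example shows what changes. Keep three words of one fixed length. In each step, require that all three first differ from their next values at the same position, and that exactly two of them increase lexicographically. Over three letters this can go on forever: rotate $(1,2,3)$. Over two letters it can go on for any finite time, but not forever. Indeed, at the first position that changes infinitely often, consecutive changes must eventually be opposite in all three words. Yet any two steps increase a common word.

Our results and methods relate to earlier work as follows.

1. The LTL bound contains the main theorem of [11]. We take from that paper the plan of stretching a loop and multiplying types. Its stretching operation destroys length comparisons, so we insert whole levels of the tree instead. We obtain an $\omega$-regular approximation that is exact on ultimately periodic words, a device introduced by Demri and D'Souza [4] for the integers.
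2. Over the integers, CTL\* was shown decidable by Carapelle, Kartzow and Lohrey [2]. Demri and Quaas [5] proved that it is 2EXPTIME-complete and that CTL is EXPTIME-complete. They also applied their automata to prefix constraints [6]. By our lower bound, CTL over a finitely branching tree with all three comparisons has no polynomial reduction to CTL over the integers, unless EXPTIME = NEXPTIME.
3. For branching time we show that a strategy refuting an automaton can be made to depend only on types. The tool is Milliken's theorem [14], and for finite $k$ our types are essentially the embedding types used with it (see [10]). Making a function depend only on types by a Ramsey theorem is an idea known from the canonical functions of Bodirsky and Pinsker [1].
4. Michaliszyn [13] recently proved PSPACE-completeness for LTL with prefix and suffix constraints over binary words. That extension cannot be combined with ours, since adding the suffix order makes our logic undecidable (Appendix B).

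We do not address global model checking, the remaining question of [11].

## 2 Model Checking Temporal Logics with Constraints over Trees

This section defines the logics and automata and proves the main theorem, assuming the bounds on emptiness that are established in Section 3.

### 2.1 Temporal Logics with Constraints

Let $\Sigma=\{1,\dots,k\}$ if $2\le k<\infty$, and let $\Sigma=\mathbb Q$ if $k=\infty$. The tree $\mathfrak T_k$ has universe $\Sigma^*$, prefix order $\preceq$ and lexicographic order $\sqsubseteq$. The greatest common prefix of $u$ and $v$ is $u\sqcap v$. Positions start at $0$, and $u[d]$ is the letter of $u$ at position $d$.

A *term* is a constant word or an expression $\mathsf X^i x$, denoting the value of the variable $x$ after $i$ steps. The *atoms* are
$$t_1\preceq t_2,\qquad t_1\sqsubseteq t_2,\qquad |t_1\sqcap t_2|\le |t_3\sqcap t_4|.$$
A *constraint* $\Theta$ is a Boolean combination of atoms. Constraints can express equality and $|t_1|\le|t_2|$. An atomic proposition can be simulated by $x=\varepsilon$.

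The state and path formulas of CTL\* are
$$\varphi::=\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi,\qquad
\psi::=\varphi\mid\Theta\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$
They are interpreted as usual in directed graphs without dead ends whose nodes assign words to the variables. Constraints are evaluated along the current path. LTL consists of the path formulas without $\mathsf E$, interpreted on single infinite paths. As in [5], CTL is generated from the formulas $\mathsf E\Theta$ by Boolean connectives, $\mathsf{EX}$, $\mathsf{EU}$ and $\mathsf{AU}$.

Exponents of $\mathsf X$ are written in unary. Constants are written letter by letter, with letters in binary.

### 2.2 Constraint Automata

We use the tree constraint automata of [5], with data from $\mathfrak T_k$.

**Definition 1.** A *constraint automaton* $\mathbb A$ of dimension $n$ and degree $D\ge1$ has a finite set of states, a set of initial states, a priority in $\mathbb N$ for each state, and finitely many transitions
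$$t=(q,(\Theta_1,q_1),\dots,(\Theta_D,q_D)).$$
Each guard $\Theta_d$ is a constraint on the current and next values of $n$ variables, called registers.

A *data tree* labels each $\nu\in\{1,\dots,D\}^*$ with a tuple $\bar w_\nu\in(\Sigma^*)^n$. A *run* assigns a state to each node, an initial one to the root. For each node $\nu$, with state $q$, there must be a transition as above such that, for all $d$, the child $\nu d$ has state $q_d$ and $\Theta_d(\bar w_\nu,\bar w_{\nu d})$ holds. The run is *accepting* if on every branch the largest priority seen infinitely often is even.

A *Büchi* automaton has priorities $1$ and $2$ only. Büchi automata of degree $1$ are the automata of [11], with our larger set of atoms.

### 2.3 Satisfiability and Model Checking

**Definition 2.** *Satisfiability* asks whether a given formula has a model over $\mathfrak T_k$. *Model checking* asks whether a given Büchi constraint automaton accepts some data tree that satisfies a given formula. For LTL the automaton has degree $1$, as in [11].

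**Theorem 3.** *Let $k\in\{2,3,\dots,\infty\}$.*

1. *For LTL, satisfiability and model checking are PSPACE-complete.*
2. *For CTL\*, both problems are 2EXPTIME-complete.*
3. *For CTL and finite $k$, both problems are coNEXPTIME-complete. For CTL and $k=\infty$, satisfiability is EXPTIME-complete.*

*The lower bounds hold for each fixed $k$. The upper bounds for finite $k$ also hold when $k$ is given in binary as part of the input.*

We use two standard facts about a propositional CTL\* formula $\psi$.

* **(F1)** If $\psi$ holds at a node of a graph without dead ends, then it holds at the root of a full tree of degree $|\psi|+1$ that has a label-preserving homomorphism into that graph [8].
* **(F2)** The full trees of degree $D$ satisfying $\psi$ are recognised by a nondeterministic parity tree automaton with exponentially many priorities, computable in time doubly exponential in $|\psi|+D$. For CTL, exponential time suffices [12, 15, 17]. For LTL and $D=1$ there is a Büchi automaton whose states have polynomial length and whose transitions can be checked in polynomial space [19].

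*Proof of Theorem 3.* Let $b$ be the largest exponent in a term of the input formula $\varphi$. For each variable $x$ take registers $x^0,\dots,x^b$, where $x^b$ is $x$ itself. On every edge impose the *history conditions* $\mathsf Xx^i=x^{i+1}$ for $i<b$.

For a constraint $\Theta$, let $\Theta^\flat$ result from replacing each $\mathsf X^ix$ by $x^i$. On any path, $\Theta$ holds at time $t$ if and only if $\Theta^\flat$ holds at time $t+b$. Replace each constraint $\Theta$ in $\varphi$ by $\mathsf X^bp_\Theta$, with a new proposition $p_\Theta$. In the case of CTL, replace $\mathsf E\Theta$ by $(\mathsf{EX})^bp_\Theta$. This gives a propositional formula $\psi$ of polynomial size in the same logic.

Take the automaton for $\psi$ from (F2). Instead of reading a set of propositions, let it check that $\Theta^\flat$ holds exactly for the $p_\Theta$ in that set. Add the history conditions to all guards. Up to the additional registers, the resulting constraint automaton accepts exactly the data trees of degree $D$ that satisfy $\varphi$.

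For satisfiability take $D=|\psi|+1$, or $D=1$ for LTL. This loses nothing: unravel a model of $\varphi$, add the history registers and the propositions, apply (F1), and pull the register values back along the homomorphism.

For model checking, form the product with the given Büchi automaton. The product remembers the largest priority $j$ seen since the last accepting state of the Büchi automaton. It emits $j+2$ at accepting states and $1$ elsewhere. For LTL we use the usual product of Büchi automata.

In all cases the dimension is polynomial. Theorem 5(1) below gives the coNEXPTIME bound for CTL, and Theorem 5(2) gives the 2EXPTIME bound for CTL\*. Theorem 5(3) gives PSPACE for LTL, with the automaton generated on the fly. The EXPTIME bound for $k=\infty$ is proved in Appendix A.

Hardness for PSPACE, EXPTIME and 2EXPTIME is inherited from propositional satisfiability [7]. Hardness for coNEXPTIME is Proposition 4. Finally, satisfiability reduces to model checking by taking the automaton that accepts all data trees of the degree chosen above. ∎

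**Proposition 4.** *For every fixed finite $k\ge2$, CTL satisfiability over $\mathfrak T_k$ is coNEXPTIME-hard.*

*Proof.* An instance of succinct 3SAT is a circuit that maps each clause number in $\{0,1\}^N$ to three literals over $2^N$ Boolean variables. Deciding whether the described formula $\Phi$ is satisfiable is NEXPTIME-complete [16]. Index the Boolean variables by $a\in\{1,2\}^N$. Encode the positive literal of $a$ by the vector $(1,a)$, and encode negation by exchanging $1$ and $2$ in all $N+1$ entries.

We use word variables $x_0,\dots,x_N$ and a proposition for each gate of the circuit. For $i=1,2,3$, a constraint $\Theta_i$ of polynomial size says the following.

* The propositions describe a computation of the circuit. Let $\ell=(\ell_0,\dots,\ell_N)$ be the $i$-th literal of its output.
* All words $x_j$ and $\mathsf Xx_j$ have the same length. The numbers $|x_j\sqcap\mathsf Xx_j|$ have a common value $d$, which is smaller than this length.
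* For each $j$, we have $x_j\sqsubseteq\mathsf Xx_j$ if and only if $\ell_j=2$.
* For each $j$, the letters of $x_j$ and $\mathsf Xx_j$ at position $d$ belong to $\{1,2\}$.

The last condition uses $k-2$ auxiliary variables for each pair $(i,j)$. Together with $x_j$ and $\mathsf Xx_j$, they must be $k$ words longer than $d$ whose pairwise greatest common prefixes have length $d$. The auxiliary words must be the lexicographically largest among these.

Call $(x_0[e],\dots,x_N[e])$ column $e$. A step satisfying $\Theta_i$ preserves all columns before $d$ and changes column $d$ from $\neg\ell$ to $\ell$. We claim that
$$\mathsf{AG}(\mathsf E\Theta_1\wedge\mathsf E\Theta_2\wedge\mathsf E\Theta_3)$$
has a model if and only if $\Phi$ is unsatisfiable.

Suppose $\Phi$ is unsatisfiable. Take the truth assignments as nodes. At an assignment $\alpha$, the words have one column for each Boolean variable, holding its literal that is true under $\alpha$. The propositions describe a clause falsified by $\alpha$. The $i$-th successor flips the variable of the $i$-th literal of this clause. If $d$ is the column of that variable, the auxiliary words for $(i,j)$ are $x_j[0]\cdots x_j[d-1]\,c$ for $3\le c\le k$. This is a model.

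Conversely, suppose there is a model and $\alpha$ satisfies $\Phi$. From each node follow an edge witnessing $\Theta_i$, where the $i$-th literal of the current clause is true under $\alpha$. The length of the words is constant on this path, so there is a least value $d$ that is used infinitely often. From some time on, column $d$ changes only in steps that use $d$. Take two consecutive such steps, with literals $\ell$ and $\ell'$. Between them column $d$ equals both $\ell$ and $\neg\ell'$. This is impossible, because $\ell$ and $\ell'$ are both true under $\alpha$. ∎

## 3 Emptiness of Constraint Automata

Fix an automaton $\mathbb A$ of dimension $n$. Let $C$ consist of $\varepsilon$ and all prefixes of its constants, and let $m$ be the largest length of a word in $C$. Let $\lambda$ be the sum of $n$ and the encoding lengths of $C$ and $k$.

**Theorem 5.** *There is a polynomial $P$ with the following properties.*

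1. *Emptiness of $\mathbb A$ can be verified nondeterministically in time polynomial in $|\mathbb A|\cdot2^{P(\lambda)}$.*
2. *If $\mathbb A$ has $h$ priorities, emptiness can be decided deterministically in time $|\mathbb A|^{h\cdot2^{P(\lambda)}}$.*
3. *If $\mathbb A$ is a Büchi automaton of degree $1$, emptiness is in PSPACE. The algorithm explores an ordinary Büchi automaton whose states consist of a state of $\mathbb A$ and $P(\lambda)$ further bits.*

We first show how to stretch tuples without changing the constraints they satisfy. We then characterise the ultimately periodic sequences of types that can be filled with data. Finally, a Ramsey argument reduces the branching problem to such sequences.

### 3.1 Types and Stretching

The *rows* of a tuple $\bar u$ are its components followed by the words of $C$. Its *levels* are the numbers $|x\sqcap y|$ for rows $x,y$, where $x=y$ is allowed. List them as $p_0<\dots<p_s$. Then $p_i=i$ for $i\le m$, and $p_s$ is the largest length of a row.

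*Column* $d$ of $\bar u$ lists the letters of all rows at position $d$, with a blank for rows of length at most $d$. For $i<s$, the $i$-th *gap* is the sequence of columns strictly between $p_i$ and $p_{i+1}$. The gaps with $i<m$ are empty.

**Definition 6.** Two tuples of the same arity have the same *type* if they satisfy the same atoms over $C$ and, when $k$ is finite, have equal columns at corresponding levels. We write $\operatorname{typ}(\bar u)$ for the type of $\bar u$.

The atoms determine the number of levels and which pairs of rows produce the $i$-th level. Hence the type of a tuple determines the types of its subtuples.

Deleting all gaps of $\bar u$ yields its *skeleton*. The skeleton has the type of $\bar u$, because we keep every column in which a row ends or two rows first differ. Its words have polynomial length. For $k=\infty$ we can also make their letters polynomially small, by applying to all letters an order automorphism of $\mathbb Q$ that fixes the letters occurring in $C$.

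Thus every type of at most $3n$ words has a representative of size polynomial in $\lambda$. Our algorithms work with these representatives. Atoms and equality of types can be checked on them in polynomial time.

**Definition 7.** An *embedding* is a map $e:\Sigma^*\to\Sigma^*$ such that

* $e$ fixes every word of $C$,
* $|e(x)|$ depends only on $|x|$, and
* for every $x$ there is a strictly increasing $\beta_x:\Sigma\to\Sigma$ with $e(x)\beta_x(a)\preceq e(xa)$ for all $a\in\Sigma$.

It is an *automorphism* if it preserves lengths and every $\beta_x$ is bijective.

Embeddings are closed under composition, and automorphisms form a group. An embedding is injective, commutes with $\sqcap$, preserves $\sqsubseteq$, and acts on lengths by a strictly increasing function. For finite $k$ every $\beta_x$ is the identity, so $e(x)[\,|e(y)|\,]=x[\,|y|\,]$ whenever $|y|<|x|$. Consequently **embeddings preserve types**. For finite $k$ they also fix all words of length at most $m$, and the only automorphism is the identity.

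Write $\bar u\le\bar v$ if the two tuples have the same type and each gap of $\bar u$ is a scattered subsequence of the corresponding gap of $\bar v$. For $k=\infty$ we only require that it is at most as long.

**Lemma 8.** *Let $\bar u$ and $\bar v$ have the same type, with levels $p_i$ and $p'_i$.*

1. *Let $\gamma$ be a column in the $i$-th gap of $\bar u$, and let $p'_i<d\le p'_{i+1}$. Some embedding inserts $\gamma$ into $\bar v$ at position $d$ and fixes all words shorter than $d$.*
2. *If $\bar u\le\bar v$, some embedding maps $\bar u$ to $\bar v$. If $k=\infty$ and $p_i=p_i'$ for all $i$, some automorphism does.*
3. *There are embeddings $e,f$ with $e(\bar u)=f(\bar v)$.*

*Proof.* Write $u_j$ and $v_j$ for corresponding rows.

(1) The $i$-th gap of $\bar u$ is nonempty, so $i\ge m$ and $d>m$. For any $\phi:\Sigma^d\to\Sigma$ we obtain an embedding by fixing the words shorter than $d$ and mapping $xy$ to $x\phi(x)y$ when $|x|=d$. We have to choose $\phi$ so that the new column is $\gamma$. For all rows $j,l$,
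$$|v_j\sqcap v_l|\ge d\iff|v_j\sqcap v_l|\ge p'_{i+1}\iff|u_j\sqcap u_l|\ge p_{i+1}.$$
The case $j=l$ shows that $|v_j|\ge d$ exactly when $\gamma_j$ is not blank. The general case shows that $\gamma_j=\gamma_l$ whenever $v_j$ and $v_l$ share a prefix of length $d$. So we may let $\phi$ map the prefix of length $d$ of $v_j$ to $\gamma_j$, and define it arbitrarily elsewhere.

(2) For finite $k$, use (1) to insert the missing columns of $\bar v$ into $\bar u$ one at a time.

For $k=\infty$, insert columns until the levels agree. Now map each prefix of $u_j$ to the prefix of $v_j$ of the same length. This is a well-defined bijection between the two finite sets of prefixes, since $|u_j\sqcap u_l|=|v_j\sqcap v_l|$. It preserves the order of siblings, since the lexicographic orders agree. At each prefix $x$ it therefore induces a finite increasing partial map on next letters. Extend this map to an order automorphism $\beta_x$ of $\mathbb Q$, and let $\beta_x$ be the identity at all other words. The equations $e(\varepsilon)=\varepsilon$ and $e(xa)=e(x)\beta_x(a)$ define the required automorphism. It fixes $C$ because the constants are rows.

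(3) Use (1) to append each gap of $\bar v$ to the corresponding gap of $\bar u$. This gives $e$ with $\bar v\le e(\bar u)$, and (2) gives $f$. ∎

### 3.2 Repeatable Loops and Types of Paths

A *step type* is a type $\operatorname{typ}(\bar u,\bar v)$, where $\bar u$ and $\bar v$ are $n$-tuples. Its *source* is $\operatorname{typ}(\bar u)$ and its *target* is $\operatorname{typ}(\bar v)$. A finite or infinite sequence $\pi_0\pi_1\cdots$ of step types is *consistent* if each target is the next source. A *realisation* of it is a sequence $\bar w_0,\bar w_1,\dots$ with $\operatorname{typ}(\bar w_t,\bar w_{t+1})=\pi_t$ for all $t$.

Suppose a finite realisation ends in the type with which a second, possibly infinite, realisation starts. By Lemma 8(3) we can apply an embedding to each of them so that they fit together. We call this *gluing*. In particular, every finite consistent sequence is realisable.

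**Definition 9.** Let $\bar u,\bar v$ have the same type, with levels $p_0,\dots,p_s$ and $p'_0,\dots,p'_s$, and let $m\le r\le s$. The pair $(\bar u,\bar v)$ is *$r$-repeatable* if

* **(R1)** $p_i=p'_i$ for all $i\le r$,
* **(R2)** $r=s$ or $p'_{r+1}>p_s$, and
* **(R3)** $k=\infty$, or the columns $0,\dots,p_r$ of $\bar u$ and $\bar v$ coincide.

For fixed $r$ this relation is transitive. It depends only on $\operatorname{typ}(\bar u,\bar v)$. For (R3), note that the columns coincide exactly if every component satisfies $u_j=v_j$ or $|u_j\sqcap v_j|>p_r$.

**Lemma 10.** *If a nonempty finite sequence $y$ has a realisation from $\bar u$ to $\bar v$ with $(\bar u,\bar v)$ $r$-repeatable, then $y^\omega$ is realisable.*

*Proof.* For each $i$ with $r\le i<s$, use Lemma 8(1) to append the $i$-th gap of $\bar u$ to the $i$-th gap of $\bar v$. Let $g$ be the composition of these insertions. By (R2) they all take place at positions greater than $p_s$, so $g(\bar u)=\bar u$.

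By (R1) and (R3), corresponding gaps of index below $r$ are equal, or equally long if $k=\infty$. Hence $\bar u\le g(\bar v)$, and some embedding $f$ satisfies $f(\bar u)=g(\bar v)$.

Applying $f^j\circ g$ to the given realisation yields a realisation of $y$ from $f^j(\bar u)$ to $f^{j+1}(\bar u)$. Concatenate these for $j=0,1,2,\dots$. ∎

**Proposition 11.** *There is a nondeterministic Büchi automaton $\mathbb G$ over the alphabet of step types such that*

1. *$\mathbb G$ accepts every realisable infinite sequence, and*
2. *every ultimately periodic sequence accepted by $\mathbb G$ is realisable.*

*Its states have length polynomial in $\lambda$, and its transitions can be checked in space polynomial in $\lambda$.*

*Proof.* The automaton accepts the consistent sequences $xy_1y_2\cdots$ in which, for one number $r$, every $y_i$ is nonempty and has a realisation whose first and last tuples form an $r$-repeatable pair.

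It checks consistency and guesses $r$ and the factorisation. At the start of a factor it stores $\operatorname{typ}(\bar u,\bar u)$, where $\bar u$ has the current type. On reading $\pi$, it may replace the stored type $\rho$ by $\rho'$ if there are tuples with
$$\operatorname{typ}(\bar u,\bar v)=\rho,\qquad\operatorname{typ}(\bar v,\bar w)=\pi,\qquad\operatorname{typ}(\bar u,\bar w)=\rho'.$$
It suffices to search for a representative $(\bar u,\bar v,\bar w)$ of polynomial size. If $\rho'$ is $r$-repeatable, the automaton may end the factor and visit an accepting state.

We claim that the types which can be stored after reading $y$ are exactly the types of the pairs (first tuple, last tuple) of realisations of $y$. Clearly a realisation provides the required witnesses. For the converse, suppose inductively that $y$ has a realisation from $\bar u'$ to $\bar v'$ with $\operatorname{typ}(\bar u',\bar v')=\rho$, and take $\bar u,\bar v,\bar w$ as above. Lemma 8(3) gives $e(\bar u',\bar v')=f(\bar u,\bar v)$. Apply $e$ to the realisation and append $f(\bar w)$. This realises $y\pi$, and its first and last tuples have joint type $\rho'$. So $\mathbb G$ accepts the stated language.

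(1) In an infinite realisation, choose infinitely many times at which the tuples have the same type. Pass to a subsequence along which each level $p_i$ is constant or strictly increasing. The constant levels are $p_0,\dots,p_r$ for some $r\ge m$. If $k$ is finite, pass to a subsequence along which the columns $0,\dots,p_r$ are constant. Finally, thin out the times until (R2) holds between consecutive ones. These times give the required factorisation.

(2) Choose two distinct factor boundaries that lie in the periodic part and are congruent modulo the period. Then the sequence equals $x'y^\omega$, where $y$ is a product of consecutive factors $y_i$. By gluing and transitivity, $y$ satisfies the hypothesis of Lemma 10. Glue a realisation of $x'$ to one of $y^\omega$. ∎

### 3.3 Colourings and Types

In a data tree, the values chosen at a node must serve all branches through it, so Proposition 11 cannot simply be applied to each branch. The next lemma will let us deal with this.

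For finite $\Sigma$, call a map $e$ from $\Sigma^{\le S}$ or $\Sigma^*$ to $\Sigma^*$ *strong* if $|e(x)|$ depends only on $|x|$, and $e(x)a\preceq e(xa)$ whenever $xa$ is in its domain. Taking images identifies these maps with the strong subtrees of $\Sigma^*$ of height $S+1$ or $\omega$, respectively.

**Theorem 12 (Milliken [14]).** *Let $\Sigma$ be finite and $S\in\mathbb N$. For every colouring of the strong maps $e:\Sigma^{\le S}\to\Sigma^*$ with finitely many colours, there is a strong map $H:\Sigma^*\to\Sigma^*$ such that all maps $H\circ e$ have the same colour.*

**Lemma 13.** *Let $\chi$ be a colouring of $(\Sigma^*)^n$ with finitely many colours that is invariant under automorphisms. There is an embedding $E$ such that $\chi(E(\bar u))$ depends only on $\operatorname{typ}(\bar u)$.*

*Proof.* **Case $k<\infty$.** Let $S\ge m$ bound the lengths of the words in skeletons of $n$-tuples. There are finitely many such skeletons, one for each type.

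A strong map $e$ need not fix the constants, so we correct it. Let $\hat e$ fix all words of length at most $m$. For $|y|=m$ put $\hat e(yz)=yz'$, where $z'$ is given by $e(yz)=e(y)z'$. Then $\hat e$ is strong. If $e$ already fixes all words of length at most $m$, and $H$ is strong, then
$$\widehat{H\circ e}=\hat H\circ e .$$
Indeed, if $e(yz)=yz'$ and $H(yz')=H(y)z''$, both sides map $yz$ to $yz''$.

Colour each strong $e:\Sigma^{\le S}\to\Sigma^*$ by the list of the colours $\chi(\hat e(\bar a))$, where $\bar a$ ranges over the skeletons. Take $H$ from Theorem 12 and put $E=\hat H$. This is an embedding.

Let $\bar u$ have skeleton $\bar a$. Since $\bar a\le\bar u$, Lemma 8(2) gives an embedding $e$ with $e(\bar a)=\bar u$. Its restriction to $\Sigma^{\le S}$ is strong and fixes the words of length at most $m$. Therefore
$$\chi(E(\bar u))=\chi\bigl(\widehat{H\circ e}(\bar a)\bigr).$$
By the choice of $H$, the right side depends only on $\bar a$.

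**Case $k=\infty$.** By Lemma 8(2) and invariance, $\chi(\bar u)$ depends only on the type of $\bar u$ and its set of levels $\{p_{m+1},\dots,p_s\}$. Apply the infinite Ramsey theorem once for each type. We obtain an infinite set $Y$ of numbers greater than $m$ such that tuples of the same type have the same colour whenever their levels above $m$ lie in $Y$.

Define $E(\varepsilon)=\varepsilon$ and $E(xa)=E(x)a0\cdots0$. Choose the numbers of zeros so that the lengths of the images of words of length $0,1,2,\dots$ enumerate $\{0,\dots,m\}\cup Y$. Then $E$ is the required embedding. ∎

### 3.4 Emptiness and the Game on Types

The *game on types* is played by Eve and Adam on a finite graph. Eve first chooses an initial state and a type of $n$-tuples. From a pair $(q,\tau)$, a round proceeds as follows.

1. Eve chooses a transition $t=(q,(\Theta_1,q_1),\dots,(\Theta_D,q_D))$.
2. Adam chooses a direction $d$.
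3. Eve chooses a step type with source $\tau$ that satisfies $\Theta_d$. Play continues from $q_d$ and the target of this step type.

Eve wins if the play is infinite, its states satisfy the parity condition, and $\mathbb G$ accepts its sequence of step types. A strategy of Adam is *positional* if $d$ depends only on $t$ and $\tau$.

**Proposition 14.** *The following are equivalent.*

1. *$\mathbb A$ accepts no data tree.*
2. *Adam has a positional winning strategy in the game on types.*
3. *Adam has a winning strategy in the game on types.*

*Proof.* Clearly (2) implies (3). If there is an accepting run, Eve can follow it along the branch that Adam chooses. The resulting sequence of step types is realisable, so she wins by Proposition 11(1). Thus (3) implies (1).

Assume (1). Consider the *concrete game*, whose rounds are as above but whose positions carry tuples of words up to automorphism. In the third move Eve passes from the class of $\bar w$ to the class of some $\bar v$ with $\Theta_d(\bar w,\bar v)$. She wins the infinite plays that satisfy the parity condition.

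Automorphisms preserve guards, so each of her moves can be carried out from every representative of the current class. A winning strategy for Eve would therefore produce a data tree and an accepting run, from the root downwards. So she has none. Parity games with finitely many priorities are positionally determined, also on infinite graphs [9, Chapter 6]. Hence Adam has a positional winning strategy in the concrete game. We view it as a function $\sigma(t,\bar w)\in\{1,\dots,D\}$ that is invariant under automorphisms.

Apply Lemma 13 to the colouring $\chi(\bar w)=(\sigma(t,\bar w))_t$. With the resulting embedding $E$, the equation
$$\sigma'(t,\operatorname{typ}(\bar w))=\sigma(t,E(\bar w))$$
defines a positional strategy $\sigma'$ in the game on types.

Suppose Eve wins some play that follows $\sigma'$. These plays form an $\omega$-regular set, so one of them is ultimately periodic. By Proposition 11(2), its step types have a realisation $\bar w_0,\bar w_1,\dots$. Keep the transitions and directions of this play and use the tuples $E(\bar w_0),E(\bar w_1),\dots$. Since $E$ preserves types, this is a play of the concrete game. It follows $\sigma$ by the definition of $\sigma'$, and it satisfies the parity condition. This contradicts the choice of $\sigma$. So $\sigma'$ is winning, and (2) holds. ∎

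*Proof of Theorem 5.* The number of types and the size of $\mathbb G$ are exponential in a polynomial of $\lambda$, and both can be computed within such a time bound.

(1) Guess a positional strategy for Adam. Restrict the game graph to this strategy and form the product with $\mathbb G$. Check that no reachable cycle both has an even largest priority and visits an accepting state of $\mathbb G$. This takes time polynomial in the size of the product. Correctness follows from Proposition 14.

(2) A Büchi automaton with $N$ states has an equivalent deterministic parity automaton with $2^{O(N\log N)}$ states and $O(N)$ priorities [17]. Determinise $\mathbb G$ and form the product with the game graph. Eve's objective is now a conjunction of two parity conditions. This is a Streett condition with $K=O(h+N)$ pairs, where $N$ is the number of states of $\mathbb G$. A Streett game with $V$ positions and $K$ pairs can be solved in time $(VK)^{O(K)}$ [18]. With Proposition 14 this gives the stated bound.

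(3) If $D=1$, Adam has no choice. By Proposition 14, $\mathbb A$ is nonempty exactly if the product of the game graph with $\mathbb G$ has a path satisfying both Büchi conditions. The usual nondeterministic search for a lasso stores a constant number of product states. It checks each step by guessing a transition of $\mathbb A$ and representatives of polynomial size. Savitch's theorem completes the proof. ∎

## Appendix A: The Remaining Case of Theorem 3

**Proposition 15.** *CTL satisfiability over $\mathfrak T_\infty$ is in EXPTIME.*

*Proof.* Satisfiability of CTL with constraints over $(\mathbb Z,<,=)$ and equality tests with constants is in EXPTIME [5]. We reduce to it, recording the lengths of common prefixes as in [3].

Take the history registers and the propositional formula $\psi$ from the proof of Theorem 3. For every two rows $x,y$, that is, registers or constants, introduce an integer variable $g_{xy}$. Use propositions to encode a polynomial-size representative $\bar a$ of a type, together with the gate values of circuits that evaluate all atoms on $\bar a$. Conjoin to $\psi$ the following requirements on all reachable nodes and edges.

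* The propositions form a correct encoding, and $p_\Theta$ holds exactly if $\bar a$ satisfies $\Theta^\flat$.
* The numbers $g_{xy}$ are ordered like the numbers $|x\sqcap y|$ in $\bar a$, and $g_{cc}=|c|$ for all $c\in C$.
* Along an edge, the constants and the registers copied by the history conditions keep their mutual $g$-values and their lexicographic order.

The result is a CTL formula over the integers of polynomial size. An unravelled model of the original formula clearly yields a model of it.

Conversely, unravel a model of the new formula. At each node, pad the skeleton of $\bar a$ with zeros as in Lemma 13. This gives a tuple of the same type with $|x\sqcap y|=g_{xy}$ for all rows. On each edge, the copied registers then form tuples with the same type and the same levels at both ends. By Lemma 8(2), we can apply an automorphism to the child's tuple so that the history conditions hold. Doing this from the root downwards gives a model over $\mathfrak T_\infty$. ∎

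## Appendix B: Adding the Suffix Order

**Proposition 16.** *For every $k\in\{2,3,\dots,\infty\}$, LTL satisfiability becomes undecidable if the suffix order is added to the atoms of Section 2.1.*

*Proof.* We simulate a deterministic two-counter machine, using propositions for its control state. A variable $z$ keeps its value forever, and each counter is a variable $x$ that is always a suffix of $z$.

For a suffix $x$ of $z$, let $f(x)$ be the suffix of $z$ of length $|x\sqcap z|$. Between suffixes of $z$, the equation $y=f(x)$ is a constraint. Let $x$ represent the least $j$ with $f^j(x)=\varepsilon$. The initial condition and the zero test are $x=\varepsilon$. A decrement is $x\ne\varepsilon\wedge\mathsf Xx=f(x)$, and an increment is $\mathsf Xx\ne\varepsilon\wedge f(\mathsf Xx)=x$. A counter that is not updated is copied.

For every $z$, these operations keep the represented value defined and change it correctly. So a model that reaches the halting state describes a halting computation.

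Conversely, suppose the machine halts with all counter values at most $N$, and take $z=1^N2$. For $1\le j\le N$, the map $f$ sends the suffix of length $j$ to the suffix of length $j-1$. The computation therefore gives a model, in which the last configuration is repeated forever. ∎
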